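# The Critical Exponent of the Modified Mann Rule for Asymptotically Nonexpansive Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be a self-mapping of a closed convex subset of a real Hilbert space, with a fixed point, whose $n$th power has Lipschitz constant at most $1+\theta_n$. Since Schu's work of 1991, weak convergence of the rule $x_{n+1}=(1-\lambda_n)x_n+\lambda_nS^nx_n$ has been known under the condition $\sum\theta_n<\infty$. We prove it whenever $\theta_n=O(n^{-p})$ for some $p>1/2$ and the steps lie in a compact subinterval of $(0,1)$. No boundedness or asymptotic regularity is assumed. Conversely, for every step sequence in a compact subinterval of $(1/2,1)$, we construct a self-mapping of an infinite-dimensional Hilbert ball, with $\theta_n=O(n^{-1/2})$, for which the rule has an orbit that does not converge weakly. Thus the bound $\theta_n=O(n^{-p})$ guarantees weak convergence for all admissible steps exactly when $p>1/2$.

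**Keywords:** modified Mann rule; asymptotically nonexpansive operator; inertial step; weak convergence; critical exponent

**MSC:** 47J25; 47H09; 47H10

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Following Goebel and Kirk [1], a mapping $S:C\to C$ is called asymptotically nonexpansive if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and
$$\|S^nu-S^nv\|\le(1+\theta_n)\|u-v\|\qquad\forall n\ge1,\ u,v\in C.\tag{1}$$
The basic method for finding a point of $\mathrm{Fix}(S)$ is due to Schu [2,3].

> **Algorithm 1** Modified Mann rule (see [2,3])
>
> Choose $x_1\in C$ and steps $\lambda_n$ in a compact subinterval of $(0,1)$. Set $x_{n+1}=(1-\lambda_n)x_n+\lambda_nS^nx_n$.

Schu proved weak convergence for bounded $C$ when $\sum\theta_n<\infty$. Later work widened the class of spaces [4], removed the boundedness of $C$ [5] and supplied quantitative bounds [6]. All of these results keep the summability condition.

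The same step appears inside many composite methods. Cui et al. [7] use it in the following form, where $g$ is a contraction and $F$ is strongly monotone and Lipschitz continuous.

> **Algorithm 2** Mann-type subgradient extragradient rule (see [7])
>
> Set $w_n=x_n+\epsilon_n(x_n-x_{n-1})$. Obtain $q_n$ from $w_n$ by a $W$-mapping step and a subgradient extragradient step. Set $x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)S^nq_n$.

Their theorems require $\theta_n/\alpha_n\to0$. This condition and Schu's have a common origin: one step may increase the distance to a fixed point by order $\theta_n$, and the proofs add up these increases. We ask how much of this increase can actually accumulate.

We study the rule that remains when the anchor and the additional constraints are removed from Algorithm 2. It includes Algorithm 1. Theorem 1 gives weak convergence if $\theta_n$ and $\epsilon_n$ are $O(n^{-p})$ for some $p>1/2$. Theorem 2 shows that Algorithm 1 can fail at $p=1/2$, for any steps in a compact subinterval of $(1/2,1)$.

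Summability can also be avoided by changing the method, for example by using a sparse sequence of powers [8], adding projections [9] or selecting the powers adaptively [10]. Here the powers remain $S,S^2,S^3,\dots$.

We borrow two classical ideas. One is to compare averaged iterations with powers having a random exponent, as in Chernoff's lemma [11]; see also [12]. The other is the Hilbert space variance identity, which makes a nearly isometric mapping nearly affine and underlies Baillon's ergodic theorem [13]. Our example follows a curve on the unit sphere, in the tradition of Hundal [14]; see also [15].

Section 2 collects the tools. Section 3 proves convergence, Section 4 proves sharpness, and Section 5 states what remains open.

## 2. Preliminaries

Fix $0<\lambda_*\le\lambda^*<1$ and steps $\lambda_i\in[\lambda_*,\lambda^*]$. Let $\xi_i$ be independent $\{0,1\}$-valued variables with $\mathbb E\xi_i=\lambda_i$. A prime on a random variable denotes an independent copy. For a finitely valued random vector $Y$,
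$$\operatorname{Var}Y=\tfrac12\mathbb E\|Y-Y'\|^2,\qquad \mathbb E\|u-Y\|^2=\|u-\mathbb EY\|^2+\operatorname{Var}Y.\tag{2}$$
We write $\nabla_mU(s)=U(s+m)-U(s)$. Constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\lambda_*,\lambda^*$ and on the rate bounds in (C2) below.

**Lemma 1.** *(a) ([16]) Let $S$ be asymptotically nonexpansive with $\mathrm{Fix}(S)\neq\emptyset$. If $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $Su=u$.*

*(b) ([17]) Let $\emptyset\ne F\subset H$. If $\lim\|u_n-z\|$ exists for every $z\in F$ and all weak cluster points of $\{u_n\}$ lie in $F$, then $\{u_n\}$ converges weakly to a point of $F$.*

**Lemma 2.** *For $1\le L\le K$ and $(a,b)\in\mathbb Z^2$,*
$$\mathbb P\Big(\sum_{l=0}^{L-1}(\xi_{k+l}-\xi'_{k+l})(1,l)=(a,b)\Big)\lesssim L^{-2}\exp\big(-|a|K^{-1/2}-|b|K^{-3/2}\big).$$

**Proof.** Call the sum $(X_1,X_2)$. Tilt the probability by $\exp(\pm X_1K^{-1/2}\pm X_2K^{-3/2})$, using the signs of $a$ and $b$. The normalizing constant is at most $\cosh(2K^{-1/2})^L\lesssim1$. The tilted bits are independent, with means in a fixed compact subinterval of $(0,1)$. It remains to bound each tilted point probability by $CL^{-2}$, and we may assume $L\ge2$.

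Fourier inversion bounds such a probability by
$$\int_{[-\pi,\pi]^2}e^{-c\Sigma(u,v)}\,du\,dv,\qquad \Sigma(u,v)=\sum_{l<L}(1-\cos(u+lv)).$$
Write $\sum_{l<L}e^{\mathrm ilv}=De^{\mathrm iu_0}$ with $0\le D\le L$. Then $\Sigma=L-D\cos(u+u_0)$, so
$$\Sigma\ge L-D\gtrsim L\min\{1,L^2v^2\},\qquad \Sigma\ge\tfrac L2(1-\cos(u+u_0)).$$
Average these two bounds and integrate first in $u$, then in $v$. The result is $O(L^{-1/2}L^{-3/2})$. $\square$

**Lemma 3.** *Let $B=\{k,\dots,k+L-1\}$ with $L\ge2$ and $k+L\le\ell$, and put $X=\sum_{i\in B}i\xi_i$. Let $U:\mathbb Z\to H$ satisfy $\operatorname{Var}U(X+s)\le\sigma^2$ for $|s|\le10\ell$, and put $\bar U(s)=\mathbb EU(X+s)$. If $|a|k+|b|\le\ell$, then*
$$\frac1\ell\sum_{|s|\le5\ell}\|\nabla_{ak+b}\bar U(s)\|^2\lesssim\Big(1+\frac{a^2}L+\frac{b^2}{L^3}\Big)\sigma^2.$$

**Proof.** Put $v_i(s)=\mathbb E\nabla_iU(X-i\xi_i+s)$. Bessel's inequality for the orthogonal variables $\xi_i-\lambda_i$ gives $\sum_{i\in B}\lambda_i(1-\lambda_i)\|v_i(s)\|^2\le\sigma^2$. Since $\nabla_i\bar U(s)=(1-\lambda_i)v_i(s)+\lambda_iv_i(s+i)$,
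$$\sum_{i\in B}\frac1\ell\sum_{|s|\le9\ell}\|\nabla_i\bar U(s)\|^2\lesssim\sigma^2.$$
For $0\le z\le L/2$, average the identity $\nabla_z\bar U(s)=\nabla_{i+z}\bar U(s-i)-\nabla_i\bar U(s-i)$ over the indices with $i,i+z\in B$. This shows that $\nabla_z\bar U$ has mean square $O(\sigma^2/L)$ on $|s|\le8\ell$. Averaging $\nabla_k\bar U(s)=\nabla_{k+z}\bar U(s)-\nabla_z\bar U(s+k)$ over $z$ gives the same bound for $\nabla_k\bar U$ on $|s|\le7\ell$.

Finally, $ak+b$ is a sum of $O(1+|a|+|b|/L)$ terms of the form $\pm k$ or $\pm z$, with partial sums in $[-\ell,\ell]$. Apply the triangle inequality. $\square$

## 3. Criteria of Weak Convergence

We assume the following conditions.

- **(C1)** $S:C\to C$ satisfies (1), and $\mathrm{Fix}(S)\ne\emptyset$.
- **(C2)** $\theta_n=O(n^{-p})$ and $\epsilon_n=O(n^{-p})$ for some $p>1/2$.
- **(C3)** $\lambda_n\in[\lambda_*,\lambda^*]\subset(0,1)$, and either $C=H$ or $\epsilon_n\equiv0$.

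> **Algorithm 3** Modified Mann rule with an inertial step
>
> **Initial Step:** Choose $x_0,x_1\in C$.
>
> **Iterations:** Set $w_n=x_n+\epsilon_n(x_n-x_{n-1})$ and $x_{n+1}=(1-\lambda_n)x_n+\lambda_nS^nw_n$.

A step without inertia is $y\mapsto\mathbb ES^{k\xi_k}y$. Replacing a block $B$ of steps by $y\mapsto\mathbb ES^{X}y$, where $X=\sum_{i\in B}i\xi_i$, incurs the Lipschitz excess only once. We build a finite hierarchy of such coarser sequences and show that neighbouring levels stay close. Their squared distance is controlled by the amount by which orbits contract. The main task, carried out in Lemmas 5 and 6, is to prove that this contraction is small on average.

**Parameters.** We may assume $p<1$. Put $\gamma=(p-1/2)/10$. Fix a large $n$ and an integer $N\in[2n,4n]$. By translation and scaling, assume that a given fixed point is $0$ and that $\|x_k\|\le1$ for $k\le N$. Put
$$t=\sqrt n,\qquad M=\lfloor n^\gamma\rfloor,\qquad\eta=\frac1{tM^4},\qquad\mathcal A=\{0\}\cup\{n,n+1,\dots\}.$$
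Choose $\theta\asymp n^{-p}$ such that $\mathrm{Lip}(S^s)^2\le\Lambda:=1+\theta$ for all $s\in\mathcal A$. Then $\theta t\lesssim M^{-10}$. Define $J$ by $tM^{-7}<M^J\le tM^{-6}$, so that $1\le J\lesssim1$.

**The hierarchy.** At each level $j=0,\dots,J$, the integers from $n$ onward are divided into consecutive blocks. A point $y^j_k\in C$ is attached to the first index $k$ of each block. For a block $B=[k,k')$, write $y=y^j_k$, $y'=y^j_{k'}$, $L=k'-k$ and
$$X=\sum_{i\in B}i\xi_i,\quad Y(s)=S^sy,\quad\bar y(s)=\mathbb EY(X+s),\quad V=\operatorname{Var}Y(X),\quad e=y'-\bar y(0).$$
Here $Y(s)=0$ for $s<0$. The block is *complete* if $k'\le N$.

At level $0$ the blocks are singletons, with $y_k^0=x_k$ for $k\le N$ and $y^0_k=0$ afterwards. At level $j\ge1$, each block is a union of between $M$ and $2M$ blocks of level $j-1$, chosen by Lemma 4. We set
$$y^j_n=x_n,\qquad y'=(1-\eta)\bar y(0)+\eta\,y^{j-1}_{k'}.\tag{3}$$
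Since $(1-\eta)\Lambda\le1-\eta/2$, induction gives $\|y^j_k\|\le2^j$. Hence all the orbits $Y$ are uniformly bounded. For a complete block at any level, $\|e\|\lesssim\eta$, and (2) gives
$$\|y'\|\le\|y\|+C\theta+\|e\|,\qquad V\le\|y\|^2-\|y'\|^2+C(\theta+\|e\|).\tag{4}$$

**Weights on differences of exponents.** At a level $j\ge1$ put $K=(2M)^j$, so that $L\le K$ and $L\asymp K$. Put also
$$Q=\lceil K^{3/2}t\rceil,\quad\ell=\lceil10n\sqrt K M^{1/10}\rceil,\quad a_0=\lceil\sqrt K\rceil,\quad\varkappa(a,b)=1+\frac{|a|}{\sqrt K}+\frac{|b|}{K^{3/2}}.$$
Note that $Q\le n\sqrt K$. With $A=2+200/\gamma$, define three probability measures on $\mathbb Z^2$:
$$\pi\propto\varkappa^{-A-1},\qquad\varpi\propto\Big(1+\frac{|a|}{\sqrt K}+\frac{|b|}Q\Big)^{-A},\qquad\rho(a_0,-b)=\frac1Q\Big(1-\frac1Q\Big)^b\quad(b\ge0).$$
For a function $F$ on $\mathbb Z$, write $\pi_k[F]=\sum\pi(a,b)F(ak+b)$, and define $\varpi_k,\rho_k$ in the same way. Since $ak'+b=ak+(b+aL)$, for $F\ge0$ we have
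$$\pi_{k'}[F]\lesssim\pi_k[F],\qquad\varpi_{k'}[F]\le(1+C/t)\varpi_k[F].\tag{5}$$
Call $(a,b)$ *moderate* if $|a|\le\sqrt KM^{1/10}$ and $|b|\le QM^{1/10}$. The other pairs have mass $O(n^{-10})$ under each measure. All functions that we average are bounded, so discarding those pairs costs $O(n^{-10})$.

For the orbit starting a block, define
$$\psi(s,m)=\|Y(s+|m|)-Y(s)\|^2,\quad\psi^+(s,m)=\sup_{s'\ge s}\psi(s',m),\quad\psi^*(m)=\sup_{s,\,s+|m|\in\mathcal A}\psi(s,m).$$
For $s\ge0$, the Lipschitz bound gives
$$\psi^+(s+n,m)\le\Lambda\psi(s,m).\tag{6}$$

**Lemma 4.** *Put $\Gamma(s)=n^{-10}+(\pi_k+\varpi_k)[\psi^*-\psi^+(s,\cdot)]$ for $s\ge n$. The end of the block can be chosen so that $s_\pm=\mathbb EX\pm100\ell$ satisfy $s_-\ge n$ and*
$$\Gamma(s_+)-\Gamma(s_-)\le M^{-1/4}\Gamma(s_+).$$

**Proof.** Consider unions of $M+i\lceil M^{2/3}\rceil$ lower blocks, for $0\le i\le M^{1/3}/2$. The successive values of $\mathbb EX$ differ by at least $cnKM^{-1/3}$, and the first is at least $cnK$. Both quantities are much larger than $\ell$, because $K\ge M$. So the intervals $[s_-,s_+]$ are disjoint and lie in $[n,\infty)$.

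The function $\Gamma$ is nondecreasing, with values in $[n^{-10},C]$. If all candidates failed, it would grow by a factor of at least $\exp(M^{1/12}/2)$. This is impossible for large $n$. $\square$

With this choice, put
$$f=\psi^+(s_+,\cdot),\quad d=\psi^*-f,\quad\nu=\psi^+(s_-,\cdot)-f/\Lambda,\quad\varphi=(\pi_k+\varpi_k)[\nu]+n^{-10},$$
$$\Phi=\pi_k[\psi^*],\qquad R=\varpi_k[\psi^*],\qquad\Psi=\rho_k[\psi^*].$$
Thus $d\ge0$ measures the contraction during the whole block, and $\nu\ge0$ measures the contraction near its end. By (6) and Lemma 4,
$$|\psi(s,m)-f(m)|\le\nu(m)\quad(s_-\le s\le s_+-n),\qquad\theta f\lesssim\nu,\tag{7}$$
$$\varphi\lesssim M^{-1/4}(\pi_k+\varpi_k)[d]+\theta(\Phi+R)+n^{-10}.\tag{8}$$

**Lemma 5.** *Consider a complete block of level $j\ge1$. Let $\Phi',R',\Psi'$ belong to the next block, and put $\zeta=V+\Psi+t^2\|e\|^2$. There is $W\ge0$ such that*
$$\begin{aligned}
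\Phi'&\le\Phi-\pi_k[d]+C(W+\varphi+\zeta/t),\\
R'&\le R-\varpi_k[d]-W+C(\varphi+\zeta/t),\\
\Psi'&\le(1-c/t)\Psi+C(\varphi+V/t+t\|e\|^2),\\
\Phi'+R'&\lesssim\zeta+\varphi.
\end{aligned}\tag{9}$$

**Proof.** Define
$$\begin{aligned}
g(m)&=\mathbb Ef(m+X-X')-\mathbb Ef(X-X'),\\
\hat\nu(m)&=\mathbb E\nu(m+X-X')+\mathbb E\nu(X-X')+n^{-10},\\
h(m)&=\max_{|s|\le20\ell}\operatorname{Var}\nabla_mY(X+s),\qquad W=\varpi_k[h].
\end{aligned}$$
We have $X-X'=ak+b$, where by Lemma 2 the pair $(a,b)$ has a law $P\lesssim K^{-2}e^{-\varkappa}$. Let $\upsilon$ be uniform on $\{0\}\times\{-2Q,\dots,2Q\}$. Then
$$P\lesssim\pi,\quad P*\pi\lesssim\pi,\quad P*\varpi\lesssim\varpi,\quad P*\rho\lesssim\varpi,\quad\upsilon*\pi\lesssim\varpi.\tag{10}$$
The second and third bounds hold because translation by $(a,b)$ changes $\pi$ and $\varpi$ by at most the factor $\varkappa(a,b)^{A+1}$. The last two follow by summing over the second coordinate, which for $\pi$ lowers the exponent from $A+1$ to $A$. In particular, $\pi_k[\hat\nu]$, $\varpi_k[\hat\nu]$ and $\rho_k[\hat\nu]$ are $O(\varphi)$.

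**Claim 1.** For $|s|,|s'|\le50\ell$ and $|m|\le\ell$,
$$\operatorname{Var}Y(X+s)=\tfrac12\mathbb Ef(X-X')+O(\hat\nu(0)),\qquad\|\bar y(s)-\bar y(s')\|^2=g(s-s')+O(\hat\nu(s-s')),\tag{11}$$
$$g(m)+h(m)\le f(m)+C(\nu+\hat\nu)(m),\qquad\|\bar y(s)-\bar y(s')\|^2\le\psi^*(s-s')+Cn^{-10}.\tag{12}$$

By Hoeffding's inequality, $|X-\mathbb EX|\le\ell$ outside an event of probability $O(n^{-10})$. Apply (7) to the left side of
$$\mathbb E\|Y(X+s)-Y(X'+s')\|^2=\|\bar y(s)-\bar y(s')\|^2+\operatorname{Var}Y(X+s)+\operatorname{Var}Y(X+s').$$
Taking first $s=s'$ and then general $s,s'$ proves (11). For (12), use
$$\mathbb E\|\nabla_mY(X+s)\|^2=\|\nabla_m\bar y(s)\|^2+\operatorname{Var}\nabla_mY(X+s),$$
and bound the left side by (7) or by the definition of $\psi^*$.

**Claim 2.** Put $z_0=\bar y(0)\in C$. If $s,s'\in\mathcal A$ and $m=s-s'$ satisfies $|m|\le\ell$, then
$$\|S^sz_0-S^{s'}z_0\|^2\le F(m):=g(m)+C\hat\nu(m).\tag{13}$$

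Suppose first that $s,s'\le2\ell$. The Lipschitz bound gives
$$\mathbb E\|S^sz_0-Y(X+s')\|^2\le\Lambda\,\mathbb E\|z_0-Y(X-m)\|^2+Cn^{-10}.$$
Expand both sides by (2). By (11) and $\theta f\lesssim\nu$, the variances cancel up to $O(\hat\nu(m))$. Therefore
$$\|S^sz_0-\bar y(s')\|^2\le g(m)+C\hat\nu(m).$$
Taking $s'=s$ shows that $r_s=S^sz_0-\bar y(s)$ satisfies $\|r_s\|^2\lesssim\hat\nu(0)\lesssim\hat\nu(m)$. Now (13) follows from (11) and the identity
$$\|S^sz_0-S^{s'}z_0\|^2=\|S^sz_0-\bar y(s')\|^2+\|S^{s'}z_0-\bar y(s)\|^2-\|\bar y(s)-\bar y(s')\|^2-2\langle r_s,r_{s'}\rangle.$$
Otherwise $\min\{s,s'\}\ge2n$, and we compare with the pair $(n,n+|m|)$. The additional factor $\Lambda$ is absorbed in $\hat\nu(m)$. This proves the claim. Set $F(m)=0$ for $|m|>\ell$, so that $F\ge0$ everywhere.

**Claim 3.** For $0\le q\le Q$ and $|s|\le10\ell$,
$$\|\nabla_q\bar y(s)\|^2\lesssim\Psi+\varphi,\qquad\operatorname{Var}\nabla_qY(X+s)\lesssim W.\tag{14}$$
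Moreover,
$$\pi_k[F]\lesssim V+\varphi,\qquad\varpi_k[F]\lesssim V+\Psi+\varphi,\qquad F(a_0k+b)\lesssim V+\varphi\quad(0<b\le a_0L).\tag{15}$$

By (12), $\|\nabla_q\bar y(s)\|^2\lesssim\psi^*(m)+\psi^*(m-q)+n^{-10}$ for $|m|\le\ell$. Average over $\rho_k$, noting that the law of $m-q$ is $\lesssim\rho_k$. Similarly, $\operatorname{Var}\nabla_qY(X+s)\le2h(m)+2h(m+q)$, and we average over $\varpi_k$. This proves (14).

By (11), $\operatorname{Var}Y(X+s)\lesssim V+\varphi$. For moderate $(a,b)$, Lemma 3 and (11) therefore give
$$F(ak+b)\lesssim\varkappa(a,b)^2(V+\varphi)+\hat\nu(ak+b).$$
This yields the first bound in (15). It also yields the third, since translating $P$ by $(a_0,b)$ preserves $P\lesssim\pi$. For the second, apply Lemma 3 only to $ak$, and split $b$ into at most $1+|b|/Q$ shifts covered by (14).

**Claim 4.** We have
$$\pi_{k'}[F]\le\pi_k[F]+C\big(W+\varphi+(V+\Psi)/t\big).\tag{16}$$

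Fix a moderate pair $(a,b)$. Put $m=ak+b$, $z=aL$ and $\varkappa=\varkappa(a,b)$, and note that $|z|\le Q$. Define
$$u(s)=\bar y(s)-\bar y(s-m),\qquad v(s)=\nabla_z\bar y(s),\qquad\tilde v(s)=\frac1Q\sum_{q=0}^{Q-1}v(s+q).$$
By (11), up to an error $O(\hat\nu(m)+\hat\nu(m+z))$,
$$g(m+z)-g(m)=2\langle u(s),v(s)\rangle+\|v(s)\|^2.\tag{17}$$

Let $\|\cdot\|_{\rm av}$ denote the root mean square over $|s|\le\ell$. The vector $Q\tilde v(s)$ is a signed sum of $|z|$ values of $\nabla_Q\bar y$. Use (14), together with Lemma 3 for $U=Y$ and for $U=\nabla_qY$. For $0\le q<Q$ we obtain
$$\|u\|_{\rm av}\lesssim\varkappa\sqrt{V+\varphi},\qquad\|\tilde v\|_{\rm av}\lesssim\frac\varkappa t\sqrt{\Psi+\varphi},\qquad\|v-\tilde v\|_{\rm av}+\|u-u(\cdot-q)\|_{\rm av}\lesssim\varkappa\sqrt W.$$

An inner product of two differences is determined by the four cross distances. Hence (11) shows that $\langle u(s-q),v(s)\rangle$ and $\langle u(s),v(s+q)\rangle$ differ by at most a constant times
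$$\hat\nu(q)+\hat\nu(q+z)+\hat\nu(q+m)+\hat\nu(q+m+z).$$
Up to the average of this error over $q$,
$$\langle u(s),v(s)\rangle=\frac1Q\sum_{q=0}^{Q-1}\langle u(s)-u(s-q),v(s)\rangle+\langle u(s),\tilde v(s)\rangle.$$
By Cauchy–Schwarz, the average of (17) over $s$ is thus $O\big(\varkappa^2(W+\varphi+(V+\Psi)/t)\big)$, plus the listed errors. Now average over $\pi$. The mean of $\varkappa^2$ is bounded, and the errors have mean $O(\varphi)$ by (5) and (10). This proves (16).

**Claim 5.** The inequalities (9) hold.

Put $\chi=1-(1-1/Q)^{a_0L}\asymp1/t$. Since $y'=z_0+e$, Claim 2 shows that the next block's function $\psi^*$ is at most
$$(1+\chi/2)F(m)+Ct\|e\|^2\qquad(|m|\le\ell).$$
By (11) and (12),
$$\pi_k[F]\le\Phi-\pi_k[d]+C\varphi,\quad\varpi_k[F]\le R-\varpi_k[d]-W+C\varphi,\quad\rho_k[F]\le\Psi+C\varphi.$$
Together with (5), (15) and (16), these give the first, second and fourth inequalities of (9).

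Finally, $\rho_{k'}$ equals $(1-\chi)\rho_k$ plus a measure of mass $\chi$ on the integers $a_0k+b$ with $0<b\le a_0L$. The last bound in (15) gives the third inequality. $\square$

Suppose that a complete block consists of lower blocks with random exponents $X_1,\dots,X_r$. Put $Y_i=Y(X_1+\dots+X_i)$ and
$$\delta_i=\Lambda\operatorname{Var}Y_{i-1}-\mathbb E\operatorname{Var}(Y_i\mid X_i)\ge0,\qquad\Delta=\sum_{i=1}^r\delta_i.$$
Give a block starting at $k$ the weight
$$\omega(k)=\exp\big(-(\log n)^2(2n-k)_+/n\big).$$
The first weight is $O(n^{-10})$, the weights equal $1$ from $2n$ onward, and $\omega$ changes by a factor $1+o(\eta)$ across any block. Let $\mathcal S_j$ denote the weighted sum over the complete blocks of level $j$, and put
$$\mathcal V_j=\mathcal S_j[V],\qquad\mathcal E_j=\mathcal S_j[\|e\|^2].$$

**Lemma 6.** *For $1\le j\le J$, we have $\mathcal S_j[\Delta]\lesssim M^3\big(\mathcal V_j/t+t\mathcal E_j+n^{-9}\big)$.*

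**Proof.** Let $\Theta$ denote the expression in parentheses, and write $\mathcal S=\mathcal S_j$. For each $Z\in\{\Phi,R,\Psi\}$, summation by parts gives
$$\mathcal S[Z-Z']\le Cn^{-10}+o(1/t)\,\mathcal S[Z],\qquad\mathcal S[Z]\le Cn^{-10}+2\mathcal S[Z'].$$
Sum the third and fourth inequalities in (9), then the second, then the first. This gives
$$\mathcal S[\zeta+\Phi+R]/t+\mathcal S[W]+\mathcal S\big[(\pi_k+\varpi_k)[d]\big]\lesssim\mathcal S[\varphi]+\Theta.\tag{18}$$
By (8), $\mathcal S[\varphi]\lesssim(M^{-1/4}+\theta t)(\mathcal S[\varphi]+\Theta)+n^{-9}$. The coefficient tends to zero, so both sides of (18) are $O(\Theta)$.

It remains to bound $\Delta$. We have $\delta_1=0$. For $i\ge2$, put $T=X_1+\dots+X_{i-1}$, $s=\min\{T,T'\}$ and $m=T-T'$. Outside an event of probability $O(n^{-10})$, we have $s+X_i\le s_+-n$. By (2) and (6),
$$2\delta_i=\mathbb E\big[\Lambda\psi(s,m)-\psi(s+X_i,m)\big]\le\mathbb E\big[\Lambda\psi^*(m)-f(m)/\Lambda\big]+Cn^{-10}.$$
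The sum $T$ involves at least $cK/M$ steps, so Lemma 2 bounds the law of $m$ by $CM^2\pi_k$. Since $r\le2M$,
$$\Delta\lesssim M^3\big(\pi_k[d]+\theta\Phi+n^{-10}\big).$$
Now apply (18). $\square$

**Lemma 7.** *For $0\le j\le J$, we have $\mathcal E_j\lesssim M^{j-2}/n$. If $j\ge1$ and a block of level $j$ starts at $k\in[2n,N]$, then $\|y^j_k-y^{j-1}_k\|\lesssim M^{-2}$.*

**Proof.** In a complete block of level $j\ge1$, denote the points of level $j-1$ by $u_0,\dots,u_r$. Thus $u_i=\mathbb ES^{X_i}u_{i-1}+e_i$. Put
$$Z_i=u_i-\mathbb EY_i,\qquad G_i=\operatorname{Var}\big(S^{X_i}u_{i-1}-\mathbb E[Y_i\mid X_i]\big),\qquad G=\sum_iG_i.$$
Apply the Lipschitz bound and (2) conditionally on $X_i$, and then average. This gives
$$\|Z_i-e_i\|^2+G_i\le\Lambda\|Z_{i-1}\|^2+\delta_i.$$
Use Young's inequality with parameter $\eta/(10M)$, and iterate. Since $M\theta=o(\eta)$,
$$\|Z_r\|^2+G\le(1+\eta/2)\|Z_0\|^2+C\Delta+\frac{CM}\eta\sum_i\|e_i\|^2.$$
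By (3), $e=\eta Z_r$, and the next block starts with the difference $Z_0'=(1-\eta)Z_r$. Hence $\|Z_r\|^2\ge(1+\eta)\|Z_0'\|^2+\|e\|^2/\eta$. The first block has $Z_0=0$, so weighted summation gives
$$\mathcal E_j/\eta+\mathcal S_j[G]+\max\omega(k)\|Z_0'\|^2\lesssim\mathcal S_j[\Delta]+M\mathcal E_{j-1}/\eta.\tag{19}$$

Put $\mathcal V=1+\max_j\mathcal V_j$. At level $0$ we have $\|e_k\|\lesssim\theta\|x_k-x_{k-1}\|$ and $\|x_{k+1}-x_k\|^2\lesssim V_k+\|e_k\|^2$. Therefore $\mathcal E_0\lesssim\theta^2\mathcal V\lesssim\mathcal V/(nM^2)$.

Insert Lemma 6 into (19). The term $M^3t\mathcal E_j$ is absorbed by $\mathcal E_j/\eta=M^4t\mathcal E_j$, leaving $\mathcal E_j\lesssim\mathcal V/(nM)+M\mathcal E_{j-1}$. By induction,
$$\mathcal E_j\lesssim\frac{M^{j-2}\mathcal V}n,\qquad\mathcal S_j[\Delta+G]+\max\omega(k)\|Z_0'\|^2\lesssim\frac{M^{j+2}\mathcal V}t\le\frac{\mathcal V}{M^4}.\tag{20}$$

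It remains to show that $\mathcal V\lesssim1$. By the law of total variance,
$$\operatorname{Var}S^{X_i}u_{i-1}\le2G_i+2\operatorname{Var}\mathbb E[Y_i\mid X_i]\le2\big(G_i+\operatorname{Var}Y_i-\operatorname{Var}Y_{i-1}+\delta_i\big).$$
So the variances of the lower blocks sum to at most $2(G+V+\Delta)$. At most $2M$ complete lower blocks lie outside the complete upper blocks, and by (4) their variances sum to $O(1)$. Thus
$$\mathcal V_{j-1}\lesssim1+\mathcal V_j+\mathcal V/M^4.$$
At the top level, (4), Cauchy–Schwarz and (20) give
$$\mathcal V_J\lesssim1+\theta nM^{-J}+(nM^{-J}\mathcal E_J)^{1/2}\lesssim1+\sqrt{\mathcal V}/M.$$
Since $J\lesssim1$, these inequalities imply $\mathcal V\lesssim1$. The lemma follows from (20). $\square$

**Theorem 1.** *Assume (C1)–(C3). Then the sequence generated by Algorithm 3 converges weakly to a fixed point of $S$. The convergence is strong if some power of $S$ maps bounded sets to relatively compact sets.*

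**Proof.** Fix $x^*\in\mathrm{Fix}(S)$.

**Claim 1.** For large $n$ and $2n\le k\le N\le4n$,
$$\|x_N-x^*\|\le\|x_k-x^*\|+Cn^{-\gamma}\max_{i\le N}\|x_i-x^*\|.\tag{21}$$

Normalize as above. Travel from $k$ to $N$ through the hierarchy, moving up a level at the first available block boundary and descending in the same way before $N$. This uses $O(M)$ blocks of each level below $J$, and $O(nM^{-J})$ blocks of level $J$.

By Lemma 7, each change of level costs $O(M^{-2})$. The sum of $\|e\|$ over the blocks of level $j$ in $[2n,N]$ is at most $C(nM^{-j}\mathcal E_j)^{1/2}\lesssim M^{-1}$. By (4), the total increase of the norm is therefore
$$O\big(M\theta+\theta nM^{-J}+M^{-1}\big)=O(n^{-\gamma}).$$

**Claim 2.** The limit of $\|x_n-x^*\|$ exists.

Put $A_r=\max_{i\le2^r}\|x_i-x^*\|$. For large $r$, (21) gives $A_{r+1}\le A_r+C2^{-\gamma r}A_{r+1}$. Hence $A_\infty=\sup_rA_r<\infty$. Summing (21) over dyadic intervals now gives
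$$\|x_N-x^*\|\le\|x_k-x^*\|+CA_\infty k^{-\gamma}$$
for all large $k$ and all $N\ge k$. This proves the claim.

**Claim 3.** We have $x_n-Sx_n\to0$.

By boundedness and (2), there is a sequence $\tau_n\to0$ such that
$$\lambda_n(1-\lambda_n)\|x_n-S^nx_n\|^2\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+\tau_n.$$
Thus $x_n-S^nx_n\to0$, and consequently $x_{n+1}-x_n\to0$. It follows that
$$\|x_{n+1}-Sx_{n+1}\|\le\|x_{n+1}-S^{n+1}x_{n+1}\|+(1+\theta_1)\|S^nx_{n+1}-x_{n+1}\|\to0.$$

Lemma 1 now gives weak convergence. If $S^m$ has the stated compactness property, then $x_n-S^mx_n\to0$ makes $\{x_n\}$ relatively compact, so the convergence is strong. $\square$

## 4. Sharpness of the Criteria

**Theorem 2.** *Let $H$ be infinite-dimensional, and let $\lambda_n\in[\lambda_*,\lambda^*]\subset(1/2,1)$. There is a mapping $S:H\to H$ such that:*

1. *$S0=0$, and $S$ maps the closed ball of radius $2$ about $0$ into itself;*
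2. *$\mathrm{Lip}(S^m)\le1+Cm^{-1/2}$ for all $m\ge1$;*
3. *Algorithm 1 has an orbit in that ball which does not converge weakly.*

The mapping will be conjugate to a nonexpansive map $T$. The conjugacy consists of small bumps, which steer the iterates along a prescribed curve. The map $T$ contracts in the directions of these bumps, and this makes the Lipschitz excess decay.

**Proof.** It suffices to work in the real Hilbert space $L^2(\mathbb R;\mathbb C)\oplus\mathbb R$. The general case follows by composing with the orthogonal projection onto a separable subspace.

Let $R_s(f,z)=(e^{\mathrm is\omega}f(\omega),z)$, which defines a group of linear isometries. For $s\ge1$, put $\sigma=\sigma(s)=s^{-1/4}$, $\phi=\sin(\log s)$ and
$$a(s)=\big(\cos\phi\cdot\pi^{-1/4}\sigma^{-3/2}e^{-\omega^2/(2\sigma^6)},\ \sin\phi\big),\qquad c(s)=R_sa(s),\qquad b(s)=(1+\sigma)c(s).$$
Then $\|c(s)\|=1$. Let $\tau(s)$ be the unit tangent of $c$.

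For the generator $\mathsf J$ of $R_s$, differentiation of the Gaussian gives
$$\|\mathsf Ja\|\asymp\sigma^3,\quad\|\mathsf J^2a\|\lesssim\sigma^6,\quad\|a'\|\lesssim\sigma^4,\quad\|\mathsf Ja'\|\lesssim\sigma^7,\quad\|a''\|\lesssim\sigma^8,\quad\mathsf Ja\perp a'.$$
Hence $\|c'\|\asymp\sigma^3$ and $\|c''\|+\|b''\|\lesssim\sigma^6$. For $|i|\le s/2$ and $s\ge2$,
$$\|R_ib(s)-b(s+i)\|+\|R_i\tau(s)-\tau(s+i)\|\lesssim|i|\sigma^4.\tag{22}$$
Moreover,
$$\|c(s)-c(s')\|\asymp\min\{1,\sigma^3|s-s'|\},\qquad\operatorname{dist}\big(c(s')-c(s),\mathbb R\tau(s)\big)\lesssim\|c(s')-c(s)\|^2.\tag{23}$$
To see the lower bound, put $\Omega=\sigma(s)^3$ and $\Omega'=\sigma(s')^3$. The normalized first components of $c(s)$ and $c(s')$ have inner product
$$G=\Big(\frac{2\Omega\Omega'}{\Omega^2+\Omega'^2}\Big)^{1/2}\exp\Big(-\frac{(s-s')^2\Omega^2\Omega'^2}{2(\Omega^2+\Omega'^2)}\Big),$$
and $\|c(s)-c(s')\|^2\ge2\cos^2(1)(1-G)$. The upper bounds follow from Taylor's formula. Also $\|b(s)-b(s')\|\ge\|c(s)-c(s')\|$, since projection onto the unit ball is nonexpansive.

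Fix a small absolute constant $\kappa>0$. Let $U(s)$ be the closed ball with centre $b(s)$ and radius $\kappa\sigma(s)$. Let $K_j$ be the closed convex hull of $0$, the whole curve $c$, and the balls $U(s)$ with $s\ge2^{j+2}$. Define
$$A=\frac1{10}\sum_{j\ge0}2^{-3j/4}(I-P_{K_j}),\qquad T=R_1(I-A).$$
The coefficients sum to less than $1/4$, and each $I-P_{K_j}$ is firmly nonexpansive. Thus $T$ is bijective, $T0=0$, and
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-\langle Ax-Ax',x-x'\rangle\le\|x-x'\|^2.\tag{24}$$
From now on, $s$ is sufficiently large.

**Claim 1.** Let $x,x'\in U(s)$. Put $\delta=x-x'$, and let $\delta_\perp$ be its component orthogonal to $\tau(s)$. Then
$$\|Ax\|\lesssim\sigma^4,\qquad\|Ax-Ax'\|^2\lesssim\sigma^3\langle Ax-Ax',\delta\rangle,\qquad\langle Ax-Ax',\delta\rangle\gtrsim\sigma^3\big(\|\delta_\perp\|^2+\sigma\|\delta\|^2\big).\tag{25}$$

Let $2^j\le s<2^{j+1}$. The terms of $A$ with index at most $j-2$ vanish on $U(s)$. The remaining coefficients sum to $O(\sigma^3)$, and $x$ is within $2\sigma$ of every $K_i$. With firm nonexpansiveness, this proves the first two bounds.

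Let $c(\tilde s)$ be a nearest point of the curve to $x$. By (23), it exists and $|\tilde s-s|\lesssim\sigma^{-2}$. Put $w=x-c(\tilde s)$. The vector
$$w-\sigma c(\tilde s)=x-b(s)+(1+\sigma)(c(s)-c(\tilde s))$$
is orthogonal to $\tau(\tilde s)$, so (23) bounds its norm by $\kappa\sigma+C\sigma^2\le2\kappa\sigma$. For small $\kappa$, another use of (23) gives
$$\langle w,c(s')-c(\tilde s)\rangle\le-\frac\sigma4\|c(s')-c(\tilde s)\|^2\qquad(s'\ge1).\tag{26}$$
Clearly $\langle w,-c(\tilde s)\rangle\le0$. Also $\langle w,z-c(\tilde s)\rangle\le0$ for $z\in U(s')$ with $s'\ge2^{j+2}$, because $\|z-c(s')\|\le2\sigma$ and $\|c(s')-c(\tilde s)\|\gtrsim1$. Hence $P_{K_j}x=c(\tilde s)$.

Put $v=P_{K_j}x-P_{K_j}x'$. Adding (26) for $x$ and for $x'$ gives
$$\langle\delta-v,\delta\rangle\ge\|\delta-v\|^2+\frac\sigma2\|v\|^2.$$
By (23) and $\|\tau(\tilde s)-\tau(s)\|\lesssim\sigma$, we have $\operatorname{dist}(v,\mathbb R\tau(s))\lesssim\sigma\|v\|$. The right side is therefore $\gtrsim\|\delta_\perp\|^2+\sigma\|\delta\|^2$. All other terms of $A$ are monotone, so the third bound follows.

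**Claim 2.** There is $c_0>0$ with the following property. Let $x\ne x'$ lie within $\kappa\sigma/2$ of $b(s)$, and let $1\le l\le c_0\sigma^{-3}$. Put $\delta_i=T^ix-T^ix'$ and $\beta=\|(\delta_0)_\perp\|/\|\delta_0\|$. Then
$$\min\Big\{\log\frac{\|\delta_0\|}{\|\delta_l\|},\ \log\frac{\|\delta_{-l}\|}{\|\delta_0\|}\Big\}\gtrsim l\sigma^3(\beta^2+\sigma).\tag{27}$$

For small $c_0$, induction with (22) and (25) gives
$$T^ix\in U(s+i),\qquad\|T^ix-R_ix\|\lesssim|i|\sigma^4\qquad(|i|\le l),\tag{28}$$
and likewise for $x'$. For negative $i$, use $\|(I-A)^{-1}z-z\|\le2\|Az\|$.

Let $D$ be the sum of $\langle AT^ix-AT^ix',\delta_i\rangle$ over $0\le i<l$, or over $-l\le i<0$. In the chosen range, the second bound in (25) and Cauchy–Schwarz give $\|\delta_i-R_i\delta_0\|^2\lesssim l\sigma^3D\lesssim D$. By (22),
$$(\beta^2+\sigma)\|\delta_0\|^2\lesssim\|(\delta_i)_\perp\|^2+\sigma\|\delta_i\|^2+D,$$
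where $(\delta_i)_\perp$ is taken relative to $\tau(s+i)$. Multiply by $\sigma^3$, sum over $i$, and use the third bound in (25). This gives $D\gtrsim l\sigma^3(\beta^2+\sigma)\|\delta_0\|^2$. Now (24) proves (27).

**Claim 3.** A conjugate of $T$ satisfies assertions 1 and 3.

Choose $s_1$ large. Given $s_k\ge s_1+k(k-1)/4$, write $\sigma=\sigma(s_k)$, so that $k\lesssim\sigma^{-2}$. Put
$$x_k=b(s_k),\qquad z_k=T^kx_k,\qquad m_k=(1-\lambda_k)x_k+\lambda_kz_k.$$
By (22), (28) and Taylor's formula,
$$\|z_k-b(s_k+k)\|+\|m_k-b(s_k+\lambda_kk)\|\lesssim k\sigma^4.$$
Let $x_{k+1}=b(s_{k+1})$ be a nearest point of the curve $b$ to $m_k$, and put $v_k=(x_{k+1}-m_k)/\lambda_k$. Then
$$s_{k+1}=s_k+\lambda_kk+O(k\sigma),\qquad\|v_k\|\lesssim k\sigma^4,\qquad|\langle v_k,\tau(s_k+k)\rangle|\lesssim\sigma\|v_k\|.\tag{29}$$
The last bound follows from $v_k\perp b'(s_{k+1})$. In particular $s_{k+1}-s_k\ge k/2$, so the induction continues.

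Since $1/2<\lambda_*\le\lambda^*<1$, (29) gives
$$s_{k+1}+ck\le s_k+k\le s_{k+2}-ck.$$
Let $D_k$ be the closed ball with centre $z_k$ and radius $r_k=\kappa'k\sigma(s_k)^3$. Choose $\kappa'>0$ small, and then $s_1$ large. By (23), these balls are disjoint, form a locally finite family, and contain none of the points $x_i$. Each $D_k$ lies within $\kappa\sigma(s_k+k)/4$ of $b(s_k+k)$. Define
$$h(x)=x+\sum_k\Big(1-\frac{\|x-z_k\|}{r_k}\Big)_+v_k,\qquad S=h\circ T\circ h^{-1}.$$
Since $\|v_k\|/r_k\lesssim\sigma(s_k)$, we have $\mathrm{Lip}(h-I)\le1/2$. So $h$ is a bi-Lipschitz bijection. It fixes $0$ and every point outside the ball of radius $2$, which proves assertion 1.

We have $S^kx_k=h(z_k)=z_k+v_k$. Hence $\{x_k\}$ is an orbit of Algorithm 1. Its last coordinate is $(1+\sigma(s_k))\sin(\sin\log s_k)$. This does not converge, because $s_k\to\infty$ and $s_{k+1}/s_k\to1$. Assertion 3 follows.

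**Claim 4.** Assertion 2 holds.

It suffices to bound the pointwise Lipschitz constant of $S^m=hT^mh^{-1}$ at every point, for $m\ge2$. Consider two nearby $T$-orbits of length $m$. By (24), their distance never increases. The conjugacy can alter it only at an endpoint lying in some $D_k$.

At such an endpoint, define $\sigma$ and $\beta$ as in Claim 2, with $s=s_k+k$. By (29), the conjugacy changes the logarithm of the distance by at most $C\sigma(\beta+\sigma)$. Apply (27) to the adjacent
$$l=\min\{\lfloor m/2\rfloor,\lfloor c_0\sigma^{-3}\rfloor\}$$
steps. The segments used at the two endpoints do not overlap. Each endpoint therefore contributes at most
$$C\sigma(\beta+\sigma)-cl\sigma^3(\beta^2+\sigma).\tag{30}$$

If $l=\lfloor c_0\sigma^{-3}\rfloor$, then (30) is at most $C\sigma^2-c\sigma\le0$. Otherwise $l\ge m/3$ and $m\lesssim\sigma^{-3}$. Maximizing over $\beta\in[0,1]$ then bounds (30) by
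$$C\min\Big\{\sigma,\frac1{m\sigma}\Big\}+C\sigma^2\lesssim m^{-1/2}.$$
This completes the proof. $\square$

Theorems 1 and 2 give the following criterion.

**Corollary 1.** *Let $H$ be infinite-dimensional and let $p>0$. The following are equivalent.*

- *Every orbit of Algorithm 1 converges weakly, for all steps in a compact subinterval of $(0,1)$ and all $C,S$ satisfying (C1) with $\theta_n=O(n^{-p})$.*
- *$p>1/2$.*

## 5. Conclusions

On the scale of power rates, the classical summability condition asks for $p>1$, whereas the exact threshold in infinite-dimensional Hilbert spaces is $p=1/2$. Convergence holds above this threshold, also with inertial parameters of order $n^{-p}$ when $C=H$. It can fail at the threshold, even on a ball and without inertia.

Three questions are not settled here.

1. The example needs steps in a compact subinterval of $(1/2,1)$. A particular choice such as $\lambda_n\equiv1/2$ might have a smaller threshold.
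2. We do not know whether $\sum\theta_n^2<\infty$ alone is sufficient.
3. Theorem 1 does not cover the anchor or the additional constraints of Algorithm 2. It remains to determine how far the condition $\theta_n/\alpha_n\to0$ can be relaxed there.

## References

1. Goebel, K.; Kirk, W.A. A fixed point theorem for asymptotically nonexpansive mappings. *Proc. Am. Math. Soc.* **1972**, *35*, 171–174.
2. Schu, J. Iterative construction of fixed points of asymptotically nonexpansive mappings. *J. Math. Anal. Appl.* **1991**, *158*, 407–413.
3. Schu, J. Weak and strong convergence to fixed points of asymptotically nonexpansive mappings. *Bull. Aust. Math. Soc.* **1991**, *43*, 153–159.
4. Tan, K.K.; Xu, H.K. Fixed point iteration processes for asymptotically nonexpansive mappings. *Proc. Am. Math. Soc.* **1994**, *122*, 733–739.
5. Osilike, M.O.; Aniagbosor, S.C. Weak and strong convergence theorems for fixed points of asymptotically nonexpansive mappings. *Math. Comput. Model.* **2000**, *32*, 1181–1191.
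6. Kohlenbach, U.; Leuştean, L. Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces. *J. Eur. Math. Soc.* **2010**, *12*, 71–92.
7. Cui, Y.-L.; Ceng, L.-C.; Zhang, F.-F.; Wang, C.-S.; Li, J.-Y.; Hu, H.-Y.; He, L. Modified Mann-type subgradient extragradient rules for variational inequalities and common fixed points implicating countably many nonexpansive operators. *Mathematics* **2022**, *10*, 1949.
8. Bruck, R.E.; Kuczumow, T.; Reich, S. Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property. *Colloq. Math.* **1993**, *65*, 169–179.
9. Kim, T.H.; Xu, H.K. Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups. *Nonlinear Anal.* **2006**, *64*, 1140–1152.
10. Sipoş, A. Construction of fixed points of asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces. arXiv:2008.03930.
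11. Chernoff, P.R. Note on product formulas for operator semigroups. *J. Funct. Anal.* **1968**, *2*, 238–242.
12. Cominetti, R.; Soto, J.A.; Vaisman, J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Isr. J. Math.* **2014**, *199*, 757–772.
13. Baillon, J.-B. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A-B* **1975**, *280*, A1511–A1514.
14. Hundal, H.S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **2004**, *57*, 35–61.
15. Bauschke, H.H.; Tung, T.T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491.
16. Ceng, L.C.; Xu, H.K.; Yao, J.C. The viscosity approximation method for asymptotically nonexpansive mappings in Banach spaces. *Nonlinear Anal.* **2008**, *69*, 1402–1412.
17. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **1967**, *73*, 591–597.
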